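\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\bR{\mathbb{R}} \def\bE{\mathbb{E}} \def\cO{\mathcal{O}} \def\tO{\widetilde{\mathcal{O}}}
\def\cS{\mathcal{S}} \def\tL{\widetilde{\mathcal{L}}} \def\tc{\tilde c}
\def\fh{f_{\rm hi}} \def\fl{f_{\rm low}}

\title{Sharp complexity of a Newton based augmented Lagrangian method for finding a strict second-order stationary point of smooth equality constrained optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many Newton steps an augmented Lagrangian (AL) method needs to find a second-order stationary point of a smooth nonconvex equality constrained problem in fixed dimension. We keep the setting and the outer iteration of He, Lu and Pong \cite{HLP}, and solve the subproblems by a randomly tilted regularized Newton method. For polynomial data, the expected total number of Newton steps is $\cO(\epsilon^{-1})$ without any constraint qualification, and $\cO(\epsilon^{-2/3})$ under a generalized linear independence constraint qualification (GLICQ). For arbitrary $C^\infty$ data the same bounds hold with an arbitrarily small loss in the exponent. The corresponding bounds in \cite{HLP}, which require only Lipschitz Hessians, are $\tO(\epsilon^{-11/2})$ and $\tO(\epsilon^{-7/2})$. Moreover, no curvature tolerance is needed: the output is an exact strict local minimizer of an $\epsilon$-perturbation of the problem. We show that both exponents are sharp for a class of Newton-type subproblem solvers. The main tool is a quantitative Sard theorem for the Newton decrement.
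\end{abstract}

\section{Introduction}
This paper is concerned with the nonconvex problem
\begin{equation}\label{prob}
\min_{x\in\bR^n}\ f(x)\quad\text{s.t.}\quad c(x)=0,
\end{equation}
with smooth $f:\bR^n\to\bR$ and $c:\bR^n\to\bR^m$. In applications such as low-rank semidefinite programming \cite{BVB}, optimality guarantees apply to a second-order stationary point (SOSP) but not to a first-order one. Augmented Lagrangian (AL) methods seek an SOSP by minimizing a sequence of penalized functions. As the penalty parameter $\rho$ grows, these functions develop narrow curved valleys. The basic question is how much this slows down the Newton-type method that minimizes them.

Xie and Wright \cite{XW} bounded the total number of Newton steps of a proximal AL method. He, Lu and Pong \cite{HLP} improved the bound for an $(\epsilon,\sqrt\epsilon)$-SOSP to $\tO(\epsilon^{-7/2})$ under a generalized linear independence constraint qualification (GLICQ). They also obtained $\tO(\epsilon^{-11/2})$ with no constraint qualification (CQ), which is the best published bound we know for that case. Both bounds come from a quadratic dependence on $\rho$. Under linear independence assumptions, other types of methods now attain $\cO(\epsilon^{-2})$ \cite{GEB} and $\cO(\epsilon^{-3/2})$ \cite{DO}. For first-order points only, Goyens and Grapiglia \cite{GG} obtained $\tO(\epsilon^{-5/2})$ second-order oracle calls with no CQ. The standard bounds for methods that use higher derivatives also have exponents above one \cite{CGTbook}.

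These analyses divide the initial gap by the smallest decrease in one step. That argument gains nothing in the exponent from compactness of the level set, which is assumed in \cite{HLP}. Also, the motivating application and the test problems of \cite{HLP} all have $C^\infty$ data. We show that compactness and smoothness together lead to much smaller exponents, and we find them exactly. Our contributions are the following.

\begin{itemize}
\item We give a Newton method for unconstrained optimization that finds a point with gradient norm at most $\epsilon$ and a \emph{positive definite} Hessian. On a $C^\infty$ function with a compact level set and derivative bound $B$, it takes $\cO((B/\epsilon)^{1/3+\delta})$ expected iterations for every $\delta>0$. For polynomials one can take $\delta=0$. No convexity, nondegeneracy or \L ojasiewicz inequality is assumed (Theorem~\ref{thm:newton}).
\item With this solver, the AL method of \cite{HLP} takes $\cO(\epsilon^{-1-\delta})$ expected Newton steps with no CQ and $\cO(\epsilon^{-2/3-\delta})$ under the GLICQ, again with $\delta=0$ for polynomials. Its output satisfies the second-order \emph{sufficient} condition (Theorem~\ref{thm:total}).
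\item We prove matching lower bounds $\Omega(\epsilon^{-1})$ and $\Omega(\epsilon^{-2/3})$ on quadratically constrained quadratic programs in three variables. They apply to the entire AL run, for every solver that obeys two natural decrease conditions (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Second-order iterations needed to reduce both KKT residuals to $\epsilon$.}\label{tab}
\smallskip
\begin{tabular}{l|c|c|c|c}
\hline
Method & Data & Curvature & With a CQ & No CQ\\ \hline
Newton-CG based AL \cite{HLP} & $C^{2,1}$ & $\ge-\sqrt\epsilon$ & $\tO(\epsilon^{-7/2})$ & $\tO(\epsilon^{-11/2})$\\
Quadratic penalty \cite{GG} & $C^3$ & not controlled & $\tO(\epsilon^{-2})$ & $\tO(\epsilon^{-5/2})$\\
Sequential cubic \cite{DO} & $C^{2,1}$ & $\ge-\sqrt\epsilon$ & $\cO(\epsilon^{-3/2})$ & not covered\\
Algorithm~\ref{alg:AL} & $C^\infty$ & $>0$ & $\cO(\epsilon^{-2/3-\delta})$ & $\cO(\epsilon^{-1-\delta})$\\
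Algorithm~\ref{alg:AL} & polynomial & $>0$ & $\Theta(\epsilon^{-2/3})$ & $\Theta(\epsilon^{-1})$\\ \hline
\end{tabular}
\end{table}

Unlike the earlier bounds in Table~\ref{tab}, ours have constants that depend on $n$ and may be very large. For this reason they do not conflict with the lower bounds of \cite{CGT10,CDHS20}, whose instances do not have both bounded dimension and bounded level sets. Remark~\ref{rem:free} gives a dimension-free guarantee for the same method.

Several ideas are borrowed. Yomdin \cite{Y} bounded the near-critical values of a smooth function by passing to Taylor polynomials on small cubes, and we use the same reduction. Semialgebraic curves that cross all levels of a polynomial appear in \cite{DK}. Josz \cite{Josz} used bounds on the length of trajectories to obtain rates for the gradient method on definable functions. Spingarn and Rockafellar \cite{SR} showed that second-order sufficiency is generic under linear and right-hand side perturbations. Third-order smoothness is exploited without third derivatives in \cite{CDHS17}, through steps in both directions, and in \cite{DMN} for convex problems. Curved valleys serve as hard instances in \cite{Jarre}. The new ingredients are Lemmas~\ref{lem:curve}--\ref{lem:area}. They control the set where the \emph{Newton decrement} is small, on which the gradient is too large for Yomdin's theorem to give the exponent $1/3$.

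Section~\ref{sec:not} fixes notation. Sections~\ref{sec:newton} and~\ref{sec:AL} present the two methods and state the results. Section~\ref{sec:proof} contains the proofs, and Section~\ref{sec:future} lists open questions.

\section{Notation and preliminaries}\label{sec:not}
The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced norms of multilinear maps. For $K\subset\bR^n$, set $\|F\|_{q,K}:=\max_{1\le j\le q}\sup_{x\in K}\|\nabla^jF(x)\|$. We write $|I|$ for the Lebesgue measure of $I\subset\bR$, and $\pi_i$ for the projection onto the $i$th coordinate. Logarithmic factors are suppressed in $\tO(\cdot)$.

\begin{definition}[{\bf strict $\epsilon$-SOSP}]
A point $x$ is a strict $\epsilon$-SOSP of \eqref{prob} if there is $\lambda\in\bR^m$ with
\begin{gather*}
\|\nabla f(x)+\nabla c(x)\lambda\|\le\epsilon,\qquad\|c(x)\|\le\epsilon,\\
d^T\Big(\nabla^2f(x)+\sum_{i=1}^m\lambda_i\nabla^2c_i(x)\Big)d>0\quad\text{for all $d\ne0$ with }\nabla c(x)^Td=0 .
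\end{gather*}
\end{definition}

Replacing ``$>0$'' by ``$\ge-\epsilon_2\|d\|^2$'' gives the $(\epsilon,\epsilon_2)$-SOSP of \cite{HLP}. Thus a strict $\epsilon$-SOSP is an $(\epsilon,\epsilon_2)$-SOSP for all $\epsilon_2\ge0$ at once. Further, put $a=\nabla f(x)+\nabla c(x)\lambda$ and $b=c(x)$, so that $\|a\|,\|b\|\le\epsilon$. The classical second-order sufficient condition, which needs no CQ, shows that $x$ is a strict local minimizer of $\min_y\{f(y)-a^Ty:c(y)=b\}$.

\section{A tilted Newton method for unconstrained optimization}\label{sec:newton}
We begin with the problem $\min_xF(x)$ and a starting point $u^0$.

\begin{assumption}\label{asp:F}
\begin{enumerate}[{\rm(a)}]
\item $F$ is $C^q$ with $q\ge4$. For some $\Delta>0$, all points within distance $1$ of $\mathcal X:=\{x:F(x)\le F(u^0)+\Delta\}$ lie in a closed ball $K$ of radius $R$, and $\|F\|_{q,K}\le B$.
\item Either $F$ is a polynomial of degree less than $q$, and then $\nu:=0$; or $q\ge16n+2$, and then $\nu:=4n^2/(q-2)$.
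\end{enumerate}
\end{assumption}

If $F$ is $C^\infty$ and $\mathcal X$ is compact, then $\nu$ can be made arbitrarily small. The method draws a small random vector $v$ and descends on the tilted function $\Phi(x):=F(x)-v^Tx$. For $\sigma>0$, define the \emph{regularized Newton decrement}
\begin{equation}\label{P}
P_\sigma(x):=\max_{d\in\bR^n}\Big\{-\nabla\Phi(x)^Td-\tfrac12d^T\nabla^2F(x)d-\tfrac\sigma4\|d\|^4\Big\}\ \ge0 .
\end{equation}
A maximizer is a Newton step with damping $\sigma\|d\|^2$. As in cubic regularization, it can be computed from an eigenvalue decomposition and a scalar equation.

\begin{algorithm}[h]
\caption{A tilted Newton method}\label{alg:N}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $\epsilon,\Delta,\sigma_0>0$ and $u^0\in\bR^n$.
\State Draw $v$ uniformly from $[-\epsilon/(2\sqrt n),\epsilon/(2\sqrt n)]^n$. Set $x^0=u^0$, $\sigma=\sigma_0$ and $t=0$.
\State If $\|\nabla F(x^t)\|\le\epsilon$ and $\nabla^2F(x^t)\succ0$, return $x^t$.
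\State Compute a maximizer $d$ in \eqref{P} at $x=x^t$.
\State Look for $y\in\{x^t+d,\ x^t+d/2,\ x^t-d\}$ with $y\in\mathcal X$ and $\Phi(y)\le\Phi(x^t)-P_\sigma(x^t)/3$. If there is none, double $\sigma$ and go to step 3.
\State Set $x^{t+1}=y$, halve $\sigma$, increase $t$ by one, and go to step 2.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:N} does not use $q$, $B$ or $R$. Our analysis relies on just two of its properties.

\begin{definition}[{\bf regular solver}]
Let $\eta\in(0,1]$. A method is an $\eta$-regular solver if it starts and stops as in steps 1 and 2 of Algorithm~\ref{alg:N}, keeps its iterates in $\mathcal X$, and takes steps $s^t=x^{t+1}-x^t$ with
\begin{align}
\Phi(x^t)-\Phi(x^{t+1})&\ge\eta P_{6B}(x^t),\label{R1}\\
\Phi(x^t)-\Phi(x^{t+1})&\ge\eta\,(s^t)^T\nabla^2F(x^t)s^t.\label{R2}
\end{align}
\end{definition}

Condition \eqref{R1} asks for a fixed fraction of the model decrease. Condition \eqref{R2} is used only for the lower bound. It holds, for example, for exact trust-region and cubic regularization steps that pass the usual ratio test. The next two results are proved in Section~\ref{sec:pf3}.

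\begin{lemma}\label{lem:regular}
Let Assumption~\ref{asp:F}(a) hold, $\epsilon\le\min\{B,\Delta/R\}$ and $\sigma_0\le6B$. Then Algorithm~\ref{alg:N} is a $\frac16$-regular solver. In $T$ iterations it executes step 3 at most $2T+\log_2(6B/\sigma_0)$ times.
\end{lemma}

\begin{theorem}[{\bf iteration complexity}]\label{thm:newton}
Let Assumption~\ref{asp:F} hold and $\epsilon\le B$. Every $\eta$-regular solver stops almost surely, at a point $x$ with $\|\nabla F(x)\|\le\epsilon$ and $\nabla^2F(x)\succ0$. Its number $T$ of iterations satisfies
\[
\bE[T]\le C\,(B/\epsilon)^{1/3+\nu},
\]
where $C$ depends only on $n$, $q$, $R$ and $\eta$.
\end{theorem}

The exponent has a familiar heuristic meaning. In a curved valley with stiffness $B$ and slope $\epsilon$, a straight step of length $s$ gains $\epsilon s$ and loses $Bs^4$, so $s\approx(\epsilon/B)^{1/3}$. The theorem says that no smooth function is much worse than such a valley. Its constant is uniform in $F$, which is essential below because the AL subproblems change with $\epsilon$.

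\section{A Newton based AL method for problem \eqref{prob}}\label{sec:AL}
Parts (a)--(c) of the next assumption follow from \cite[Assumption~4.1]{HLP}, and part (d) is our additional requirement. The constants in it are independent of $\epsilon$.

\begin{assumption}\label{asp:AL}
\begin{enumerate}[{\rm(a)}]
\item A point $z$ with $\|c(z)\|\le\epsilon/2$ and $f(z)\le\fh$ is available.
\item There are $\gamma>0$ and $\fl$ with $f(x)+\gamma\|c(x)\|^2/2\ge\fl$ for all $x$.
\item The set $\cS:=\{x:f(x)\le\fh+2\Delta,\ \|c(x)\|\le1/2\}$ is compact for some $\Delta>0$.
\item Either $f$ and all $c_i$ are polynomials of degree less than $q/2$ for some $q\ge4$, and then $\nu:=0$; or they are $C^q$ with $q\ge16n+2$, and then $\nu:=4n^2/(q-2)$.
\end{enumerate}
\end{assumption}

We say that the \emph{GLICQ} holds if $\nabla c(x)$ has full column rank on $\cS$. Following \cite{HLP}, put
\[
\tc(x):=c(x)-c(z),\qquad\tL(x,\lambda;\rho):=f(x)+\lambda^T\tc(x)+\rho\|\tc(x)\|^2/2 .
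\]
Algorithm~\ref{alg:AL} is the safeguarded AL method of \cite{HLP} with a new subproblem solver and a constant subproblem tolerance.

\begin{algorithm}[h]
\caption{A Newton based AL method}\label{alg:AL}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $\epsilon,\Lambda,\rho_0>0$, $\alpha\in(0,1)$, $\beta>1$, $x^0$, $\lambda^0$ with $\|\lambda^0\|\le\Lambda$, and $z,\Delta$ as above. Set $k=0$.
\State Let $F_k=\tL(\cdot,\lambda^k;\rho_k)$. Take $u^0=x^k$ if $F_k(x^k)\le f(z)$, and $u^0=z$ otherwise.
\State Apply Algorithm~\ref{alg:N} to $F_k$ with input $(\epsilon,\Delta,\rho_k,u^0)$ and a fresh tilt. Call its output $x^{k+1}$.
\State Put $\tilde\lambda^{k+1}=\lambda^k+\rho_k\tc(x^{k+1})$. If $\|c(x^{k+1})\|\le\epsilon$, return $(x^{k+1},\tilde\lambda^{k+1})$.
\State Let $\lambda^{k+1}$ be the projection of $\tilde\lambda^{k+1}$ onto $\{\lambda:\|\lambda\|\le\Lambda\}$.
\State Let $\rho_{k+1}=\rho_k$ if $k\ge1$ and $\|\tc(x^{k+1})\|\le\alpha\|\tc(x^k)\|$, and $\rho_{k+1}=\beta\rho_k$ otherwise.
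\State Increase $k$ by one and go to step 1.
\end{algorithmic}
\end{algorithm}

Let $K$ be a closed ball, of radius $R$, containing all points within distance $1$ of $\cS$. Put $G:=\fh-\fl+2\Delta+\gamma$. In the rest of this section we suppose that Assumption~\ref{asp:AL} holds and that
\begin{equation}\label{param}
\rho_0\ge\max\{1,\,8\gamma,\,\Lambda^2/\Delta,\,128G\},\qquad\epsilon\le\min\{1/2,\,\Delta/R\}.
\end{equation}
All proofs are given in Section~\ref{sec:pf4}. We first record that the method is well defined.

\begin{lemma}\label{lem:sub}
The set $\mathcal X$ of the $k$th subproblem is contained in $\cS$, and $\rho_k\|\tc\|^2\le8G$ on it. The function $F_k$ satisfies Assumption~\ref{asp:F} with $B=B_0\rho_k$, where $B_0\ge1$ depends only on $m$, $q$, $R$, $\Lambda$ and upper bounds for $\|f\|_{q,K}$ and $\|c_i\|_{q,K}$.
\end{lemma}

Hence Lemma~\ref{lem:regular} applies to every subproblem. The iteration bounds below remain valid if Algorithm~\ref{alg:N} is replaced by any $\eta$-regular solver, with $B=B_0\rho_k$ in \eqref{R1}.

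\subsection{Outer iteration complexity of Algorithm \ref{alg:AL}}
The following is a slight refinement of the outer analysis in \cite{HLP}.

\begin{theorem}\label{thm:outer}
Every run of Algorithm~\ref{alg:AL} has $\cO(|\log\epsilon|^2)$ outer iterations. For each fixed $a>0$ it satisfies $\sum_k\rho_k^a=\cO(\epsilon^{-2a})$, and $\sum_k\rho_k^a=\cO(\epsilon^{-a})$ under the GLICQ.
\end{theorem}

\subsection{Total inner iteration and operation complexity of Algorithm \ref{alg:AL}}

\begin{theorem}\label{thm:total}
Algorithm~\ref{alg:AL} stops almost surely, and its output is a strict $\epsilon$-SOSP of \eqref{prob}. The expected total number of inner iterations is
\begin{enumerate}[{\rm(i)}]
\item $\cO(\epsilon^{-1-3\nu})$ with no constraint qualification;
\item $\cO(\epsilon^{-2/3-2\nu})$ under the GLICQ.
\end{enumerate}
The same bounds hold for the numbers of function evaluations, gradient evaluations and Hessian-vector products.
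\end{theorem}

The constant in (i) depends on the problem only through $n$, $q$, $R$, $G$ and $B_0$. In (ii) it also depends on a lower bound for the singular values of $\nabla c$ and an upper bound for $\|\nabla f\|$ on $\cS$.

\begin{remark}\label{rem:free}
Suppose that the data are only $C^4$, and relax the curvature test in Algorithm~\ref{alg:N} to $\nabla^2F(x^t)\succeq-\epsilon I$. By \eqref{threequarter} and Lemma~\ref{lem:flat} below with $2r^2=\epsilon/(12B)$, every nonfinal inner iterate has $P_{6B}\ge\epsilon^2/(192B)$. Each tilted subproblem varies by $\cO(1)$ on its set $\mathcal X$. Thus an $(\epsilon,\epsilon)$-SOSP is always found in $\cO(\epsilon^{-2}\sum_k\rho_k)$ inner iterations. This is $\cO(\epsilon^{-4})$ with no CQ and $\cO(\epsilon^{-3})$ under the GLICQ, with no explicit dependence on $n$.
\end{remark}

\subsection{Sharpness of the complexity bounds}
For $\kappa\in(0,1]$ and $M:=2\Lambda+6$, consider the following problem in $x=(y,w)\in\bR^2\times\bR$:
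\begin{equation}\label{hard}
\min\ Mw+\tfrac12w^2+\kappa wy_1+8\epsilon y_2\quad\text{s.t.}\quad\|y\|^2-1=0,\quad\kappa w=0 .
\end{equation}
Take $z=(1,0,0)$, $\fh=0$, $\gamma=1$, $q=5$ and any fixed $\Delta>0$. Then Assumption~\ref{asp:AL} holds with $\nu=0$, and $\fl$, $R$ and $B_0$ can be chosen independently of $\epsilon,\kappa\in(0,1]$. The smallest singular value of $\nabla c$ on $\cS$ is $\kappa$.

\begin{theorem}\label{thm:lower}
Fix $\Lambda,\Delta,\alpha,\beta,\eta$ and a value $\rho_0$ satisfying \eqref{param}. There are $\theta_0,C_0>0$ with the following property. If $0<\epsilon\le\theta_0\kappa$, then every run of Algorithm~\ref{alg:AL} on \eqref{hard}, with any $\eta$-regular solver and any tilts, takes at least $C_0(\kappa\epsilon^2)^{-1/3}$ inner iterations.
\end{theorem}

The choice $\kappa=\epsilon/\theta_0$ gives $\Omega(\epsilon^{-1})$ on a family for which the constant in Theorem~\ref{thm:total}(i) is uniform. The choice $\kappa=1$ gives $\Omega(\epsilon^{-2/3})$ on a family for which the constant in (ii) is uniform. So both bounds are attained. The exponent $1/3$ in Theorem~\ref{thm:newton} is then sharp as well, since a smaller one would improve them. These statements concern regular solvers and are not oracle lower bounds for all algorithms.

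\section{Proof of the main results}\label{sec:proof}
\subsection{Proof of the main results in Section \ref{sec:newton}}\label{sec:pf3}

\begin{proof}[Proof of Lemma \ref{lem:regular}]
Write $g=\nabla\Phi(x^t)$, $H=\nabla^2F(x^t)$, $a=-g^Td$ and $b=\sigma\|d\|^4$. Comparing $d$ with $-d$ in \eqref{P} gives $a\ge0$. Stationarity along the line spanned by $d$ gives $d^THd=a-b$. Hence $P_\sigma(x^t)=a/2+b/4$.

We claim that step 4 succeeds if $\sigma\ge3B$. Since $\sigma\|d\|^4=a-d^THd\le2B\|d\|+B\|d\|^2$, we have $\|d\|\le1$. Let $e=\nabla^3F(x^t)[d,d,d]/6$. As $B\|d\|^4/24\le b/2$, Taylor's theorem gives, for $|\theta|\le1$,
\[
\phi(\theta):=\Phi(x^t+\theta d)-\Phi(x^t)\le-\theta a+\theta^2(a-b)/2+\theta^3e+\theta^4b/2 .
\]
The term $e$ cancels in the combination
\[
8\phi(1/2)+\phi(-1)\le-\tfrac32a-\tfrac34b=-3P_\sigma(x^t).
\]
So one point $y\in\{x^t+d/2,x^t-d\}$ has the required decrease. It lies in $K$ and satisfies $\Phi(y)\le\Phi(u^0)$. Therefore $F(y)\le F(u^0)+2R\|v\|\le F(u^0)+\Delta$, which proves the claim.

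It follows that $\sigma\le6B$ throughout, so $P_\sigma\ge P_{6B}$ and \eqref{R1} holds. Also $(s^t)^THs^t\le\max\{0,d^THd\}\le a\le2P_\sigma(x^t)$, which gives \eqref{R2}. Finally, $\sigma$ is halved once per iteration, so it is doubled at most $T+\log_2(6B/\sigma_0)$ times.
\end{proof}

We turn to Theorem~\ref{thm:newton}. In the rest of this subsection, $C$ denotes constants that depend only on $n,q,R,\eta$. Divide $F$, $v$, $\epsilon$ and $\Delta$ by $6B$. Then $\|F\|_{q,K}\le1/6$, condition \eqref{R1} involves $P_1$, and
\[
v\text{ is uniform on }[-\tau,\tau]^n,\qquad\tau:=\epsilon/(12\sqrt nB)\le1/12,
\]
where $\epsilon$ and $B$ are the original values. The gradient tolerance becomes $2\sqrt n\tau$.

For $r\in(0,1]$, call a pair $(g,H)$ \emph{$r$-flat} if
\[
|g^Td|\le\tfrac12d^THd+r^4\qquad\text{whenever }\|d\|\le r .
\]
By \eqref{P}, a small decrement gives flatness with some room to spare:
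\begin{equation}\label{threequarter}
P_1(x)\le r^4/2\quad\Longrightarrow\quad|\nabla\Phi(x)^Td|\le\tfrac12d^T\nabla^2F(x)d+\tfrac34r^4\quad\text{whenever }\|d\|\le r .
\end{equation}

\begin{lemma}\label{lem:flat}
Let $(g,H)$ be $r$-flat with $\|H\|\le1$. Then $H\succeq-2r^2I$ and $\|g\|\le2r^2$. If $e$ is a unit vector with $|g^Te|\ge2r^3$, then $(g^Te)^2\le2r^4e^THe$.
\end{lemma}
\begin{proof}
Take $\|d\|=r$ for the first claim and $d=2r^4e/|g^Te|$ for the last. The last claim with $e$ parallel to $g$ gives $\|g\|\le\max\{2r^3,\sqrt2r^2\}$.
\end{proof}

We say that a set or a map has \emph{bounded complexity} if it, or its graph, is a fiber of one of finitely many semialgebraic families that depend only on $n$ and $q$. Polynomial coefficients, $r$, $\tau$, and endpoints of cubes and intervals are parameters of these families, and bounds do not depend on their values. We use the following standard forms of the Tarski--Seidenberg, monotonicity and cell decomposition theorems for families \cite[Chapters 2, 3 and 7]{vdD}.
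\begin{enumerate}[{\rm(S1)}]
\item Bounded complexity is preserved by a fixed first-order definition. Examples are projections, derivatives, and the lexicographically smallest point of a nonempty compact fiber.
\item Consider at most $C$ real functions of bounded complexity on $I\subset\bR$. Then $I$ splits into at most $C$ points and open intervals, on each of which every function is $C^2$, weakly monotone and of constant sign ($+$, $-$ or $0$).
\item Consider a map of bounded complexity on a bounded set in $\bR^2$. Up to a null set, its domain is a disjoint union of at most $C$ cells $\{(a,b):a\in I,\ \varphi_1(a)<b<\varphi_2(a)\}$ on which the map is continuous. Here $I$ is an open interval, and $\varphi_1<\varphi_2$ are continuous and of bounded complexity.
\end{enumerate}

For the next three lemmas, fix $r\in(0,1]$, a closed cube $Q$ of diameter at most $1$, and a polynomial $p$ of degree less than $q$ with $\|\nabla^2p\|\le1$ on $Q$. Define
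\[
Z(v):=\{x\in Q:(\nabla p(x)-v,\nabla^2p(x))\text{ is $r$-flat}\},\qquad W(v):=\sum_{i=1}^n|\pi_i(Z(v))|\le n .
\]
The sets $Z(v)$ are compact and have bounded complexity, jointly in $v$. On $Z(v)$ the gradient can have order $r^2$. The key fact is that, along a curve in $Z(v)$, its tangential component behaves as if it had order $r^3$.

\begin{lemma}\label{lem:curve}
Let $\theta\mapsto(x(\theta),v(\theta))$ be a map of bounded complexity on $I\subset\bR$, with $v(\theta)\in[-\tau,\tau]^n$ and $x(\theta)\in Z(v(\theta))$. Put $g=\nabla p(x)-v$, $\ell=\int_I\|x'\|$ and $\ell_v=\int_I\|v'\|$. Then $\ell\le C$, $\ell_v\le C\tau$, and
\[
\int_I|g^Tx'|\,d\theta\le C\Big(r^4\log(1/r)+r^3\sqrt\ell+r^2\sqrt{\ell_v}\Big).
\]
\end{lemma}
\begin{proof}
By (S2), after removing finitely many points, $I$ consists of at most $C$ intervals on which the coordinates of $x$ and $v$ are $C^2$ and monotone. This bounds $\ell$ and $\ell_v$. Refine the partition so that on each interval $x'$ vanishes everywhere or nowhere, and discard the intervals of the first kind. On the others, put $e=x'/\|x'\|$ and $\mu=g^Te$. Refine once more so that $\mu$ and the coordinates of $e$ are monotone and $|\mu|-2r^3$ has constant sign.

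Intervals with $|\mu|<2r^3$ contribute at most $2r^3\ell\le Cr^3\sqrt\ell$. On any other interval, reparametrize by the arc length of $x$, which preserves monotonicity. We must bound $\int|\mu|$. Differentiating $\mu$ gives
\[
\mu'=e^T\nabla^2p(x)e-e^Tv'+g^Te'.
\]
By Lemma~\ref{lem:flat},
\[
\mu^2\le2r^4e^T\nabla^2p(x)e\le2r^4|\mu'|+2r^4\|v'\|+4r^6\|e'\| .
\]
At each point one of the three terms on the right is at least $\mu^2/3$. Hence
\[
|\mu|\le6r^4|\mu'/\mu|+\sqrt6\,r^2\|v'\|^{1/2}+\sqrt{12}\,r^3\|e'\|^{1/2}.
\]
Since $|\mu|$ is monotone with values in $[2r^3,2r^2]$, we have $\int|\mu'/\mu|\le\log(1/r)$. Since the coordinates of $e$ are monotone, $\int\|e'\|\le2n$. The Cauchy--Schwarz inequality gives $\int\|v'\|^{1/2}\le\sqrt{\ell\ell_v}$ and $\int\|e'\|^{1/2}\le\sqrt{2n\ell}$. Summing over the intervals completes the proof.
\end{proof}

\begin{lemma}[{\bf Sard theorem for the decrement}]\label{lem:values}
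For every $v\in[-\tau,\tau]^n$, the set $I=\{p(x)-v^Tx:x\in Z(v)\}$ can be covered by $C\big(\log(2/r)+r^{-1}\sqrt{W(v)}\big)$ intervals of length $r^4$.
\end{lemma}
\begin{proof}
For $\theta\in I$, let $x(\theta)$ be the lexicographically smallest point of $Z(v)$ with $p(x)-v^Tx=\theta$. Then $g^Tx'=1$ at all but finitely many points. On an interval where $x_i$ is continuous and monotone, its variation is at most $|\pi_i(Z(v))|$. So $\ell\le CW(v)$. Lemma~\ref{lem:curve} with constant $v$ now gives $|I|\le C(r^4\log(1/r)+r^3\sqrt{W(v)})$. The result follows because $I$ has at most $C$ components.
\end{proof}

The next lemma shows that the tilt makes $Z(v)$ short. Its proof writes an area as the integral of $g$ around a closed curve.

\begin{lemma}\label{lem:area}
$\bE[W(v)]\le C(r^3/\tau+r^2/\sqrt\tau)$.
\end{lemma}
\begin{proof}
Fix $i$ and the coordinates $v_j$ with $j\ne i$. Let $v^a$ be the resulting vector with $v_i=a$, and put
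\[
\mathcal A=\{(a,b):|a|\le\tau,\ b\in\pi_i(Z(v^a))\}.
\]
The conditional expectation of $|\pi_i(Z(v))|$ is ${\rm area}(\mathcal A)/(2\tau)$. It therefore suffices to prove ${\rm area}(\mathcal A)\le C(r^3+r^2\sqrt\tau)$.

For $(a,b)\in\mathcal A$, let $x(a,b)$ be the lexicographically smallest point of $Z(v^a)$ with $x_i=b$. Apply (S3) to this map and consider one cell. For $[a_1,a_2]\subset I$, the compact region
\[
\mathcal A'=\Big\{(a,b):a_1\le a\le a_2,\ \tfrac23\varphi_1(a)+\tfrac13\varphi_2(a)\le b\le\tfrac13\varphi_1(a)+\tfrac23\varphi_2(a)\Big\}
\]
lies in the cell. As $(a,b)$ runs around $\partial\mathcal A'$, the pair $(x(a,b),v^a)$ traces a closed continuous curve of bounded complexity. By (S2) this curve is absolutely continuous. Along it $x_i=b$, so
\[
g^Tdx=d\Big(p(x)-\sum_{j\ne i}v_jx_j\Big)-a\,db .
\]
The exact differential integrates to zero. Green's formula and Lemma~\ref{lem:curve} yield
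\[
{\rm area}(\mathcal A')=\Big|\oint a\,db\Big|=\Big|\oint g^Tdx\Big|\le C(r^3+r^2\sqrt\tau).
\]
As $[a_1,a_2]$ exhausts $I$, the left side tends to one third of the area of the cell. There are at most $C$ cells, so the proof is complete.
\end{proof}

To reach a positive definite Hessian we also need a crude estimate of the classical Sard type.

\begin{lemma}\label{lem:degenerate}
Let $D=\{x\in\mathcal X:|\lambda_{\min}(\nabla^2F(x))|\le2r^2\}$, and let $\mathcal E_r$ be the event that $\|\nabla F(x)-v\|\le2r^2$ for some $x\in D$. Then $\mathbb P(\mathcal E_r)\le Cr/\tau^n$.
\end{lemma}
\begin{proof}
Cover $D$ by at most $Cr^{-n}$ balls of radius $r$ with centers in $D$. Let $y$ be a center, and let $e$ be a unit eigenvector for $\lambda_{\min}(\nabla^2F(y))$. If $\|x-y\|\le r$ and $\|\nabla F(x)-v\|\le2r^2$, then Taylor's theorem gives $\|v-\nabla F(y)\|\le3r$ and $|e^T(v-\nabla F(y))|\le5r^2$. Such vectors $v$ fill a volume of at most $Cr^{n+1}$. Sum over the balls and divide by $(2\tau)^n$.
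\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:newton}]
For $r\in\{1,\frac12,\frac14,\dots\}$, let $T_r$ be the number of nonfinal iterates with
\[
r^4/32<P_1(x^t)\le r^4/2 .
\]

\emph{Step 1: one scale.} Let $h=1$ in the polynomial case, and $h=r^{4/(q-2)}$ otherwise. Take the cubes $Q$ of a grid with cell diameter $h$ that meet $\mathcal X$. They lie in $K$, and there are at most $Cr^{-\nu/n}$ of them. Note that $\nu/n\le1/4$. Let $p_Q$ be the Taylor polynomial of $F$ of degree $q-1$ at the center of $Q$. In both cases,
\[
\|\nabla^j(F-p_Q)\|\le r^4/6\quad\text{on }Q\qquad(j=0,1,2).
\]
In particular $\|\nabla^2p_Q\|\le1$ on $Q$. Let $Z_Q$ and $W_Q$ be the corresponding objects defined above.

Replacing $F$ by $p_Q$ changes the inequality in \eqref{threequarter} by at most $(r+r^2/2)r^4/6\le r^4/4$. So every iterate counted by $T_r$ lies in some $Z_Q(v)$, and its value $\Phi(x^t)$ is within $r^4/6$ of $p_Q(x^t)-v^Tx^t$. By \eqref{R1}, the values of $\Phi$ at two such iterates differ by at least $\eta r^4/32$. Lemma~\ref{lem:values} therefore gives
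\[
T_r\le N_r(v):=C\sum_Q\Big(\log(2/r)+r^{-1}\sqrt{W_Q(v)}\Big).
\]
By Minkowski's inequality, Lemma~\ref{lem:area} and $W_Q\le n$,
\begin{equation}\label{L2}
(\bE N_r^2)^{1/2}\le Cr^{-\nu/n}\Big(\log(2/r)+\tau^{-1/4}+\min\big\{r^{-1},\sqrt{r/\tau}\big\}\Big).
\end{equation}
The minimum peaks at $r=\tau^{1/3}$ and decays geometrically on both sides. Its sum over dyadic $r$ is thus at most $C\tau^{-1/3}$.

\emph{Step 2: large scales.} There are at most $C\log(1/\tau)$ scales with $r\ge\tau^n$. By \eqref{L2},
\[
\sum_{r\ge\tau^n}\bE T_r\le C\tau^{-\nu}\big(\log^2(1/\tau)+\tau^{-1/4}\log(1/\tau)+\tau^{-1/3}\big)\le C\tau^{-1/3-\nu}.
\]

\emph{Step 3: small scales.} Let $r<\tau^n$, and let $x^t$ be a nonfinal iterate with $P_1(x^t)\le r^4/2$. By \eqref{threequarter} and Lemma~\ref{lem:flat}, $\|\nabla F(x^t)-v\|\le2r^2\le\tau$ and $\nabla^2F(x^t)\succeq-2r^2I$. Then $\|\nabla F(x^t)\|\le2\sqrt n\tau$, so $x^t$ passes the gradient test and must fail the curvature test. Hence $\mathcal E_r$ occurs, and $T_r\le N_r\mathbf 1_{\mathcal E_r}$. By the Cauchy--Schwarz inequality, \eqref{L2} and Lemma~\ref{lem:degenerate},
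\[
\sum_{r<\tau^n}\bE T_r\le C\tau^{-\nu}\sum_{r<\tau^n}(r/\tau^n)^{1/4}\big(\log(2/r)+\tau^{-1/3}\big)\le C\tau^{-1/3-\nu}.
\]

\emph{Step 4: the remaining iterates.} A nonfinal iterate with $P_1(x^t)=0$ forces $\mathcal E_r$ for all small $r$, which has probability zero. At most $C$ iterates have $P_1(x^t)>1/2$, by \eqref{R1} and because $\Phi$ varies by at most $2R$ on $K$. Altogether $\bE[T]\le C\tau^{-1/3-\nu}$.
\end{proof}

\subsection{Proof of the main results in Section \ref{sec:AL}}\label{sec:pf4}

\begin{proof}[Proof of Lemma \ref{lem:sub}]
Since $F_k(z)=f(z)$, the starting point satisfies $F_k(u^0)\le\fh$. Let $x\in\mathcal X$. The inequality $(\lambda^k)^T\tc\ge-\Lambda^2/\rho_k-\rho_k\|\tc\|^2/4$ and \eqref{param} give
\[
f(x)+\rho_k\|\tc(x)\|^2/4\le\fh+2\Delta .
\]
Assumption~\ref{asp:AL}(b) gives $f(x)\ge\fl-\gamma-\gamma\|\tc(x)\|^2$. As $\rho_k\ge8\gamma$, we obtain $\rho_k\|\tc(x)\|^2\le8G$. Thus $\|\tc(x)\|\le1/4$, so $\|c(x)\|\le1/2$ and $x\in\cS$. The bound on $\|F_k\|_{q,K}$ follows from the Leibniz rule, $\rho_k\ge1$, and $|\tc_i|\le2R\|c_i\|_{q,K}$ on $K$.
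\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:outer}]
Lemma~\ref{lem:sub} gives
\begin{equation}\label{feas}
\|\tc(x^{k+1})\|\le\tfrac\epsilon2(\bar\rho/\rho_k)^{\vartheta}
\end{equation}
with $\vartheta=1/2$ and $\bar\rho=\max\{\rho_0,32G\epsilon^{-2}\}$. Under the GLICQ, the singular values of $\nabla c$ are bounded away from zero on $\cS$. Then $\|\nabla F_k(x^{k+1})\|\le1$ implies $\|\lambda^k+\rho_k\tc(x^{k+1})\|=\cO(1)$. So in that case \eqref{feas} holds with $\vartheta=1$ and some $\bar\rho=\cO(\epsilon^{-1})$, $\bar\rho\ge\rho_0$.

A nonfinal outer iteration has $\|\tc(x^{k+1})\|>\epsilon/2$, and hence $\rho_k<\bar\rho$. Thus every penalty parameter is at most $\beta\bar\rho$. If iterations $k,\dots,k+j$ with $j\ge1$ share the value $\rho$, then
\[
\epsilon/2<\|\tc(x^{k+j})\|\le\alpha^{j-1}\|\tc(x^{k+1})\|\le\alpha^{j-1}(\bar\rho/\rho)^\vartheta\epsilon/2 .
\]
So each value $\rho$ is used $\cO(1+\log(\beta\bar\rho/\rho))$ times. The values form a geometric progression. Summing gives $\cO(|\log\epsilon|^2)$ iterations and $\sum_k\rho_k^a=\cO(\bar\rho^a)$.
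\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:total}]
The tilt in the $k$th subproblem is independent of the past. By Lemmas~\ref{lem:regular} and~\ref{lem:sub} and Theorem~\ref{thm:newton}, the conditional expectation of its iteration count is at most $C(B_0\rho_k/\epsilon)^{1/3+\nu}$. Summing over $k$ and applying Theorem~\ref{thm:outer} with $a=1/3+\nu$ proves (i), (ii) and almost sure termination. Each inner iterate needs one gradient and $n$ Hessian-vector products, and Lemma~\ref{lem:regular} bounds the function evaluations. At the output,
\[
\nabla F_k=\nabla f+\nabla c\,\tilde\lambda^{k+1},\qquad\nabla^2F_k=\nabla^2f+\sum_i\tilde\lambda_i^{k+1}\nabla^2c_i+\rho_k\nabla c\nabla c^T .
\]
The two stopping tests now show that $x^{k+1}$ is a strict $\epsilon$-SOSP.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In this proof $\lesssim$, $\gtrsim$ and $\cO(\cdot)$ hide constants that are independent of $\epsilon$, $\kappa$ and $\theta_0$. We take $\theta_0$ sufficiently small, so that in particular \eqref{param} holds. A run that never stops has infinitely many inner iterations, so we may assume that the run stops at an outer iteration $\bar k$. All inner iterates lie in $\cS$, where $1/2\le\|y\|^2\le3/2$ and $|w|\lesssim1$.

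\emph{Step 1: some subproblem with a large penalty moves $y$ a long way.}
Write $x^{k+1}=(y,w)$, $A_k=1+\rho_k\kappa^2$, $u=\|y\|^2-1$ and $b_k=\kappa|w|$. The gradient test gives
\[
|A_kw+M+\kappa(y_1+\lambda_2^k)|\le\epsilon,\qquad\|(\kappa w,8\epsilon)+2(\lambda_1^k+\rho_ku)y\|\le\epsilon .
\]
We have $|\kappa(y_1+\lambda_2^k)|+\epsilon\le M/2$. Taking the components of the second vector along $y$ and orthogonal to $y$, we conclude that
\begin{equation}\label{outerfacts}
\frac{M\kappa}{2A_k}\le b_k\le\frac{3M\kappa}{2A_k},\qquad|u|\lesssim\frac1{\rho_k},\qquad|\kappa wy_2-8\epsilon y_1|\le\epsilon\|y\| .
\end{equation}
If $b_k\le\epsilon$, the last inequality gives $|y_1|\le\|y\|/4<1/3$. If $b_k\ge64\epsilon$, it gives $|y_2|\le9\|y\|/64$, and so $|y_1|>2/3$.

For small $\theta_0$ we have $b_0\ge64\epsilon$, while $b_{\bar k}\le\epsilon$. Let $k_0$ be the last index with $b_{k_0}\ge64\epsilon$. For $k_0<k\le\bar k$, \eqref{outerfacts} gives $A_k\ge M\kappa/(128\epsilon)\ge2$. Consequently
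\begin{equation}\label{large}
A_k\gtrsim\kappa/\epsilon\ge1/\theta_0,\qquad\rho_k\gtrsim1/(\kappa\epsilon)\ge1/\theta_0,\qquad\|c(x^{k+1})\|\lesssim1/(\kappa\rho_k)\lesssim\epsilon .
\end{equation}
If also $k<\bar k$, then $\|c(x^{k+1})\|>\epsilon$, so $\rho_k\lesssim1/(\kappa\epsilon)$. Thus the penalty takes $\cO(1)$ values after iteration $k_0$. While it is unchanged, $\|c\|$ contracts by the factor $\alpha$, so each value is used $\cO(1)$ times. Hence $\bar k-k_0=\cO(1)$.

Both $x^{k_0+1}$ and $z$ have $|y_1|>2/3$, and the output has $|y_1|<1/3$. Each subproblem starts from $z$ or from the preceding output. So some subproblem $k\in(k_0,\bar k]$ has inner iterates $(y^t,w^t)$, $0\le t\le T$, with
\begin{equation}\label{move}
\|y^T-y^0\|\gtrsim1 .
\end{equation}
We fix this subproblem and drop the index $k$.

\emph{Step 2: the valley.} Put $M'=M+\kappa\lambda_2-v_3$. Completing squares shows that, up to an additive constant, $\Phi=\frac\rho2U^2+\frac A2V^2+\psi(y)$, where
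\begin{gather*}
U=\|y\|^2-1+\lambda_1/\rho,\qquad V=w+(M'+\kappa y_1)/A,\\
\psi(y)=8\epsilon y_2-v_1y_1-v_2y_2-(2M'\kappa y_1+\kappa^2y_1^2)/(2A).
\end{gather*}
By \eqref{large}, the coefficients of $\psi$ are $\cO(\epsilon)$. By Lemma~\ref{lem:sub}, $\rho U^2+AV^2\lesssim1$ at all inner iterates. For $d=(d_y,d_w)$,
\begin{equation}\label{hess}
d^T\nabla^2\Phi\,d=\rho(2y^Td_y)^2+2\rho U\|d_y\|^2+A(\nabla V^Td)^2+\cO(\epsilon)\|d_y\|^2 .
\end{equation}
Let $U_t,V_t,\Phi_t$ be the values at the $t$th iterate, and put $\delta_t=\Phi_t-\Phi_{t+1}$ for $t<T$.

Test \eqref{P}, with $\sigma=6B_0\rho$, on $d=-\zeta U\,(y,-\kappa y_1/A)$ for $\zeta\in(0,1]$. Here $\nabla V^Td=0$. The linear term gains at least $\zeta\rho U^2-\cO(\epsilon|U|)$, and the other two terms are $\cO(\zeta^2\rho U^2)$. Taking a small constant $\zeta$ and using \eqref{R1}, we get
\begin{equation}\label{decU}
\rho U_t^2\lesssim\delta_t+\epsilon^2/\rho .
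\end{equation}
Next test \eqref{P} on $d=(0,0,-\zeta V)$. The value is at least $\zeta AV^2/2-\frac32B_0\rho\zeta^4V^4$. The choice $\zeta=\min\{1,(A/(6B_0\rho V^2))^{1/3}\}$ gives
\begin{equation}\label{decV}
\delta_t\gtrsim\min\big\{AV_t^2,\ (A^2V_t^2)^{2/3}\rho^{-1/3}\big\}.
\end{equation}

\emph{Step 3: steps are short.} Put $l_t=\|y^{t+1}-y^t\|$ and $a_t=2(y^t)^T(y^{t+1}-y^t)$, so that $l_t^2=U_{t+1}-U_t-a_t$. By \eqref{R2} and \eqref{hess}, $\rho a_t^2\lesssim\delta_t+(\rho|U_t|+\epsilon)l_t^2$. Squaring the identity for $l_t^2$ and using Young's inequality gives
\[
\rho l_t^4\lesssim\rho U_t^2+\rho U_{t+1}^2+\delta_t+\epsilon^2/\rho .
\]
Combine this with \eqref{move}, \eqref{decU} and $\rho U_T^2\lesssim1$ to obtain
\begin{equation}\label{sum}
1\lesssim\sum_{t<T}l_t\lesssim\sum_{t<T}(\delta_t/\rho)^{1/4}+T(\epsilon/\rho)^{1/2}+\rho^{-1/4}.
\end{equation}

\emph{Step 4: counting the steps.} Let $\Gamma_t=\Phi_t-\Phi_T$. This sequence is nonincreasing, and $0\le\Gamma_t\le\frac\rho2U_t^2+\frac A2V_t^2+\cO(\epsilon)\lesssim1$. Let $C_1$ be a large constant. If $\Gamma_t\ge C_1\epsilon$, then $\max\{\rho U_t^2,AV_t^2\}\ge\Gamma_t/2$. By \eqref{decU} and \eqref{decV}, we then have $\delta_t\gtrsim\min\{\Gamma_t,(A\Gamma_t)^{2/3}\rho^{-1/3}\}$, and therefore
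\[
(\delta_t/\rho)^{1/4}=\delta_t\,\delta_t^{-3/4}\rho^{-1/4}\lesssim(\Gamma_t-\Gamma_{t+1})\big(\rho^{-1/4}\Gamma_t^{-3/4}+(A\Gamma_t)^{-1/2}\big).
\]
Comparison with the integral over $[0,\Gamma_0]$ shows that these terms sum to $\cO(\rho^{-1/4}+A^{-1/2})$. For the remaining indices, $\sum\delta_t\le C_1\epsilon$. By H\"older's inequality they contribute $\cO(T^{3/4}(\epsilon/\rho)^{1/4})$. So \eqref{sum} becomes
\[
1\lesssim\rho^{-1/4}+A^{-1/2}+T^{3/4}(\epsilon/\rho)^{1/4}+T(\epsilon/\rho)^{1/2}.
\]
By \eqref{large}, the first two terms can be absorbed on the left when $\theta_0$ is small. Hence $T\gtrsim(\rho/\epsilon)^{1/3}\gtrsim(\kappa\epsilon^2)^{-1/3}$.
\end{proof}

\section{Future work}\label{sec:future}
Several questions remain. Our constants come from general semialgebraic bounds, and it would be useful to identify problem classes for which they grow only polynomially with $n$. We have not optimized the loss $\nu$, and the exact exponent for a finite order of smoothness is open. Second-order corrections and curvilinear searches can violate \eqref{R2}, so Theorem~\ref{thm:lower} points to them as a way to go faster. Inequality constraints need a new argument, because their AL function is only piecewise smooth. Finally, the results here are theoretical, and a matrix-free version of Algorithm~\ref{alg:N} remains to be developed and tested.

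\end{document}
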